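\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf A Completeness Criterion for Sylvester-Based Compensation of Sensors with Finitely Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Wu and Guo design observers for plant--sensor cascades by choosing a stabilizing gain for the sensor and then solving a Sylvester equation. We ask for which sensors this scheme is \emph{complete}: the first gain can be chosen so that the scheme succeeds whenever the cascade is detectable. We work in complex Hilbert spaces with well-posed, not necessarily regular, output injections. The plant is any $C_0$-semigroup with an admissible output. For a detectable sensor with finitely many outputs, we prove that the scheme is complete if and only if, after some stabilizing injection, the reachable states lie in an invariant subspace on which the sensor is an exactly observable group. A single transport plant decides the question. The scheme is also complete for exactly observable skew-adjoint sensors with finitely many inputs and an arbitrary output space. As applications, it is complete for delay lines with finitely many channels, but it fails for every gain when a heat rod is observed through an identical rod with a bounded finite-rank measurement.
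\end{abstract}

\section{Introduction}

A measurement often reaches the observer through a cable, a pipe or an elastic body. The observed system is then a cascade
\begin{equation}\label{cascade}
\dot x_1=A_1x_1+B_1C_2x_2,\qquad \dot x_2=A_2x_2,\qquad y=C_1x_1,
\end{equation}
where $x_2\in X_2$ is the state of the plant and $x_1\in X_1$ is that of the sensor. The sensor has input space $U$ and output space $Y$. Known control inputs cancel from the observation error, so we omit them.

Feng, Wu and Guo \cite{FWG} construct a Luenberger observer for \eqref{cascade} in four steps:
\begin{itemize}
\item[(S1)] choose $F_0$ so that $A_1+F_0C_1$ is exponentially stable;
\item[(S2)] find a bounded solution $S$ of $(A_1+F_0C_1)S-SA_2=B_1C_2$;
\item[(S3)] choose $F_2$ so that $A_2+F_2C_1S$ is exponentially stable;
\item[(S4)] use the gain $(F_0+SF_2,-F_2)^\top$ for the cascade.
\end{itemize}
Their convergence theorem assumes that these steps can be carried out. They point out in \cite[Remark 6.1]{FWG} that (S2) is the obstacle when $A_1$ and $A_2$ are both unbounded.

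For infinite-dimensional sensors, the general solvability results that we know restrict the plant. It is a matrix in \cite[Corollary 6.1]{FWG} and in the work of Natarajan \cite{Nat}, who proves that for a matrix plant and a stable sensor the method succeeds exactly when the cascade is detectable. The solution for a delay line in \cite{Feng} is built from the backward flow $e^{-A_2t}$. For the dual problem, Davron, Lissy and Marx \cite{DLM} allow unbounded couplings between a stable actuator and a skew-adjoint plant. In each case the plant can be run backward in time. For general unbounded generators, even separation of the spectra does not guarantee a bounded solution \cite{Vu}.

The scheme of \cite{FWG} has a feature that makes a different question natural. Its Sylvester equation is not given in advance, because it contains the free gain $F_0$. \emph{For which sensors is this freedom enough to handle every plant that can be observed through the sensor at all?} We call the scheme complete for such a sensor.

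Theorem \ref{main} answers this question for detectable sensors with $\dim Y<\infty$. The condition is that, after a stabilizing injection, the part of the sensor excited by its input lies within an exactly observable group. Reversibility of the plant can thus be traded for reversibility of the sensor, and the latter is necessary if all plants are to be covered. The plant may be parabolic, it may have infinitely many unstable modes, and its spectrum may fill a half-plane. Theorem \ref{cons} proves completeness for exactly observable skew-adjoint sensors with $\dim U<\infty$ and arbitrary $Y$.

Our gains are well-posed output injections \cite{Staffans}, a class containing the regular ones used in \cite{FWG}. The negative results therefore also exclude regular gains. In the positive results we do not claim regularity in general, but for exactly observable groups with bounded $C_1$ the gains are bounded (Remark \ref{bounded}).

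Section \ref{motiv} explains the idea and Section \ref{prelim} fixes the framework. Sections \ref{split} and \ref{assign} develop the spectral tools. The two theorems are proved in Sections \ref{complete} and \ref{multi}. Delay and heat sensors are treated in Sections \ref{delay} and \ref{heat}, and Section \ref{concl} concludes. One computation is deferred to the Appendix.

All spaces are complex separable Hilbert spaces. We write $\omega(A)$ for the growth bound of $e^{At}$, $\tilde A$ for the extension of $A$ with values in $[D(A^*)]'$, and $R(s,A)$ for the resolvent of either operator. \emph{Stable} means $\omega(A)<0$. An \emph{invariant subspace} $V$ is closed and invariant under the semigroup, and $A_V$ is the restricted generator. Exact observability refers to some finite time. The letter $K$ denotes constants.

\section{Motivation}\label{motiv}

Suppose first that all operators are matrices. Step (S2) says that, after the injection $F_0$, the subspace $X_1\times\{0\}$ has an invariant complement, namely the graph of $-S$. If $(A_1,C_1)$ is observable, one can assign the spectrum of $A_1+F_0C_1$ away from $\sigma(A_2)$ and apply Rosenblum's theorem. This is the argument of \cite[Lemma 2.1]{FWG}.

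In infinite dimensions the sensor cannot in general be made faster than the plant, since $\sigma(A_2)$ may contain a left half-plane. We make the sensor \emph{slow} instead. Detectability with finitely many outputs forces $\sigma(A_2)$ to be sparse in a thin strip to the left of the imaginary axis. We put the entire spectrum of the sensor into the gaps of that strip.

The tool for doing so is a classical identity. Let $(A,C)$ be observable, let $a-A$ be Hurwitz, and let $(A-a)^*W+W(A-a)=C^*C$. Then
\[
A-W^{-1}C^*C=W^{-1}(2a-A^*)W .
\]
This injection reflects the spectrum in the line $\re s=a$. It can also be applied on an invariant subspace alone. We shall see that finitely many partial reflections place infinitely many eigenvalues in the gaps.

\section{Preliminaries on abstract linear systems}\label{prelim}

We refer to \cite{Staffans,TW,Weiss} for this material. A \emph{pair} $(A,C)$ consists of a semigroup generator and an admissible observation operator. Its output map on $[0,t]$ is $\Psi_t$. A \emph{well-posed system} $(A,B,C,G)$ has in addition an admissible control operator $B$ and a transfer function $G$, bounded on a right half-plane, with $G(s)-G(z)=C[R(s,A)-R(z,A)]B$. For each $\gamma>\omega(A)$, the function $G$ is bounded on $\re s>\gamma$, and there
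\begin{equation}\label{adm}
\|CR(s,A)\|+\|R(s,A)B\|\le K(\re s-\gamma)^{-1/2}.
\end{equation}

\begin{definition}
An \emph{injection} $F$ for a pair $(A,C)$ with output space $Y$ is a well-posed system $(A,F,C,H)$ with input space $Y$ such that $M=(I-H)^{-1}$ exists and is bounded on a right half-plane.
\end{definition}

By \cite[Section 6]{Weiss}, the closed loop is a well-posed system $(A_F,F^c,C_F,M-I)$. With $R=R(s,A)$ and $\re s$ large,
\begin{equation}\label{loop}
R(s,A_F)=R+RFMCR,\qquad C_FR(s,A_F)=MCR,\qquad R(s,A_F)F^c=RFM .
\end{equation}
A further input $(B,G)$ becomes $(B_F,G_F)$, where
\begin{equation}\label{loopB}
R(s,A_F)B_F=RB+RFMG,\qquad G_F=MG .
\end{equation}
For a regular injection without feedthrough, $A_F=A+FC_\Lambda$. We call $F$ \emph{detecting} if $A_F$ is stable, and $(A,C)$ \emph{detectable} if such an $F$ exists. If $\Phi^c_t$ is the input map of $(A_F,F^c)$, then \eqref{loop} gives
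\begin{equation}\label{duh}
e^{A_Ft}=e^{At}+\Phi_t^c\Psi_t .
\end{equation}
Hence the observer $\hat x(t)=e^{A_Ft}\hat x(0)-\Phi^c_ty$ has the error $e^{A_Ft}(x(0)-\hat x(0))$. We use two facts repeatedly.

\begin{itemize}
\item[(P1)] Injections preserve exact observability, and they can be undone and composed. This follows from \cite[Remark 6.5]{Weiss}, by which successive feedbacks add. To compose two injections, adjoin the second gain as an extra input.
\item[(P2)] An injection for the restriction of $(A,C)$ to an invariant subspace $V$ is an injection for $(A,C)$. Since $RF$ has range in $V$, formula \eqref{loop} shows that $V$ stays invariant and that the quotient semigroup is unchanged.
\end{itemize}

\begin{lemma}\label{tri}
Let $A'$ and $A''$ generate the restriction of $e^{At}$ to an invariant subspace $V$ and the quotient semigroup. If both are stable, or both generate groups, then the same holds for $A$. Moreover $\rho(A')\cap\rho(A'')\subset\rho(A)$, and on the part of this set in any vertical strip,
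\[
\|R(s,A)\|\le K(1+\|R(s,A')\|)(1+\|R(s,A'')\|).
\]
\end{lemma}
\begin{proof}
The first assertion holds because $e^{At}$ is block triangular on $V\oplus V^\perp$. For large fixed $b$, the operator $I-bR(s+b,A)=(s-A)R(s+b,A)$ is block triangular and uniformly bounded on the strip. Its diagonal blocks have the inverses $I+bR(s,A')$ and $I+bR(s,A'')$. Inverting it proves the rest.
\end{proof}

A \emph{sensor} is a well-posed system $(A_1,B_1,C_1,G_1)$, and a \emph{plant} is a pair $(A_2,C_2)$ with output space $U$. With $R_j=R(s,A_j)$, their cascade is the pair $(\A,\C)$ given by
\begin{equation}\label{casres}
R(s,\A)=\begin{pmatrix}R_1&R_1B_1C_2R_2\\0&R_2\end{pmatrix},\qquad
\C R(s,\A)=(C_1R_1,\ G_1C_2R_2).
\end{equation}

We need the dual form of a theorem of Mikkola \cite{Mik}: \emph{a pair $(A,C)$ is detectable if and only if, for each initial state, some $v\in L^2(0,\infty;Y)$ makes the solution of $\dot z=A^*z+C^*v$ square integrable.}

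\begin{lemma}\label{her}
The restriction of a detectable pair to an invariant subspace is detectable. If the cascade is detectable, then so is the plant.
\end{lemma}
\begin{proof}
The orthogonal projection onto the subspace maps solutions of $\dot z=A^*z+C^*v$ to solutions of the same equation for the restricted pair. This proves the first assertion.

In the dual of the cascade, $v$ drives the dual sensor, whose output $w$ drives $\dot z_2=A_2^*z_2+C_2^*w$. Well-posedness gives
$\|w\|^2_{L^2(t,t+1)}\le K(\|z_1(t)\|^2+\|v\|^2_{L^2(t,t+1)})$.
Integrating in $t$ shows that $w\in L^2$ when $z_1,v\in L^2$. This proves the second assertion.
\end{proof}

We now give the scheme its precise meaning. Step (S1) is a detecting injection $F_0$ for $(A_1,C_1)$. Denote the resulting sensor by $(A_0,B_0,C_0,G_0)$ and its cascade with the plant by $(\A_0,\C_0)$. By \eqref{loop}, \eqref{loopB} and \eqref{casres}, this pair arises from $(\A,\C)$ by the injection $F_0$ on $X_1\times\{0\}$. Step (S2) asks for $S\in\mathcal L(X_2,X_1)$ with
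\begin{equation}\label{syl}
\tilde A_0Sx-SA_2x=B_0C_2x,\qquad x\in D(A_2).
\end{equation}
With $R_0=R(s,A_0)$, an equivalent form is
\begin{equation}\label{sylres}
R_0S-SR_2=R_0B_0C_2R_2 .
\end{equation}
Put $Jx=(Sx,-x)^\top$. Then \eqref{sylres} reads $R(s,\A_0)J=JR_2$, which holds exactly when $JX_2$ is invariant. In that case $J$ identifies the restriction of $(\A_0,\C_0)$ to $JX_2$ with $(A_2,C_S)$, where $C_S=\C_0J$. In the regular setting of \cite{FWG}, $C_S=C_{1\Lambda}S$. Step (S3) is a detecting injection $F_2$ for $(A_2,C_S)$. Step (S4) transports it by $J$ and composes it with $F_0$.

\begin{proposition}\label{last}
Suppose that (S1) and (S2) have been carried out. Then (S3) is possible if and only if the cascade is detectable, and (S4) then gives a detecting injection for the cascade.
\end{proposition}
\begin{proof}
If the cascade is detectable, so is $(A_2,C_S)$, by (P1) and Lemma \ref{her}. Conversely, $F_2$ stabilizes the restriction to $JX_2$. The quotient by $JX_2$ is similar to the stable operator $A_0$, so (P2) and Lemma \ref{tri} apply.
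\end{proof}

\begin{definition}
The scheme is \emph{complete} for a sensor if (S1)--(S4) can be carried out for every plant whose cascade with that sensor is detectable. The gain $F_0$ may depend on the plant.
\end{definition}

\section{Spectral splitting}\label{split}

A \emph{box family} is a family of closed rectangles with sides parallel to the axes and disjoint interiors, contained in one vertical strip, whose side lengths lie between two positive constants. The next lemma uses a Plancherel argument familiar from hyperbolicity criteria \cite{KVL}. For related results on groups, see \cite{Zwart}.

\begin{lemma}\label{proj}
Let $\{Q_k\}$ be a box family with union $\Omega$, and suppose that $R(\cdot,A)$ exists and is bounded on $\bigcup_k\partial Q_k$. Then the sum of the Riesz projections $P_k$ of the boxes converges weakly to a projection $P$ commuting with $e^{At}$. Its range $V$ and kernel $W$ have the following properties.

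(i) $\sigma(A_V)=\sigma(A)\cap\Omega$, $\sigma(A_W)=\sigma(A)\setminus\Omega$, and $R(\cdot,A_W)$ is bounded on $\Omega$.

(ii) $A_V$ generates a group. If $\re s\ge c$ on $\Omega$, then $\|e^{-A_Vt}\|\le Ke^{-ct}$ for $t\ge0$.
\end{lemma}
\begin{proof}
Write $R(s)=R(s,A)$. Choose $b$ so that the $2$-neighbourhood of $\Omega+b$ lies to the right of $\omega(A)$. The $1$-neighbourhoods of the boxes have bounded overlap. The mean value inequality on unit discs and Plancherel's theorem therefore give
\[
\sum_k\sup_{s\in Q_k}\|R(s+b)x\|^2\le K\|x\|^2,
\]
and the same holds for the adjoints. In the identity
\[
R(s)=R(s+b)+bR(s+b)^2+b^2R(s+b)R(s)R(s+b),
\]
the first two terms are holomorphic near $\Omega$. By Cauchy's theorem and the Cauchy--Schwarz inequality, every $f$ holomorphic near $\Omega$ satisfies
\begin{equation}\label{sum}
\sum_k\Big|\oint_{\partial Q_k}f(s)\langle R(s)x,z\rangle\,ds\Big|\le K\sup_\Omega|f|\,\|x\|\|z\| .
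\end{equation}

Taking $f=1$ gives $P$, which is a projection because $P_kP_l=0$ for $k\ne l$. Taking $f(s)=e^{-ts}$ gives the inverse of $e^{A_Vt}$ and proves (ii). For $\lambda$ outside the closed set $\Omega$, taking $f(s)=(\lambda-s)^{-1}$ gives $R(\lambda,A_V)$, since the graph of $A$ is weakly closed. Thus $\sigma(A_V)\subset\Omega$. On $W$ every $P_k$ vanishes, so $A_W$ has no spectrum in $\Omega$, and the maximum principle bounds its resolvent there. As $\sigma(A)=\sigma(A_V)\cup\sigma(A_W)$, assertion (i) follows.
\end{proof}

\begin{lemma}\label{compl}
Let $V,A',A''$ be as in Lemma \ref{tri}, and let $\{Q_k\}$ be a box family. Suppose that $R(\cdot,A')$ exists and is bounded outside the interiors of the boxes, and that $R(\cdot,A'')$ exists and is bounded on their union. Then $V$ has an invariant complement.
\end{lemma}
\begin{proof}
By Lemma \ref{tri}, Lemma \ref{proj} applies to $A$. Each $P_k$ induces zero on the quotient, so $P$ has range in $V$. Also $P|_V$ is the projection that Lemma \ref{proj} associates with $A'$. On its kernel, the resolvent is entire and bounded, and it tends to zero as $s\to+\infty$. By Liouville's theorem this kernel is trivial. Hence $P$ projects onto $V$.
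\end{proof}

Call a set $Z$ \emph{sparse} if it lies in a vertical strip and, for some integer $N$, has at most $N$ points in each band $|\im s-t|\le2$. For any $0<h<1$, a sparse set can be covered by a box family with diameters less than $h$ and with boundaries at distance at least $\eta=h/(12N+12)$ from $Z$. To see this, choose in each interval $[kh/3,kh/3+h/6]$ a number at distance at least $\eta$ from $\im Z$, and cut horizontally at these heights. Cut each resulting band vertically in the same way, using the points of $Z$ in that band. Keep the boxes that meet $Z$. We call this an \emph{$h$-cover} of $Z$.

The next lemma is a uniform version of the known discreteness of the unstable spectrum of a system with finitely many channels; compare \cite{RZ}.

\begin{lemma}\label{sparse}
Let $(A,C)$ have a finite-dimensional output space and an injection with $\omega(A_F)<\gamma$. Then $\sigma(A)\cap\{\re s\ge\gamma\}$ is sparse, and $R(\cdot,A)$ is bounded on
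$\{\re s\ge\gamma,\ \dist(s,\sigma(A))\ge\eta\}$
for every $\eta>0$. If $A''$ generates a quotient semigroup, then every $s\in\rho(A)$ with $\re s>\gamma$ belongs to $\rho(A'')$, and $\|R(s,A'')\|\le\|R(s,A)\|$.
\end{lemma}
\begin{proof}
Take $\omega(A_F)<\gamma'<\gamma$. The function $M$ extends boundedly and holomorphically to $\re s>\gamma'$. Its determinant $m$ is bounded away from zero on some half-plane $\re s\ge b$ with $b>\max\{\gamma,\omega(A)\}$. By \eqref{loop},
\[
R(s,A)=R(s,A_F)-R(s,A_F)F^cM(s)^{-1}C_FR(s,A_F).
\]
A holomorphic continuation of a resolvent to a connected open set is still the resolvent. Hence, wherever $\re s>\gamma'$ and $m(s)\ne0$, we have $s\in\rho(A)$ and $\|R(s,A)\|\le K/|m(s)|$.

The translates $m(\cdot+it)$ form a normal family, and no limit function vanishes at $b$. By Hurwitz's theorem, the number of their zeros in $[\gamma,b]+i[-2,2]$ is bounded. This proves sparseness.

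Now let $s_n$ lie in the stated set, with $\re s_n\to\xi\in[\gamma,b]$. Along a subsequence, $m(\cdot+i\im s_n)\to m_\infty\not\equiv0$. Choose a circle about $\xi$, of radius less than $\frac12\min\{\eta,\gamma-\gamma'\}$, on which $m_\infty\ne0$. For large $n$, its translate by $i\im s_n$ bounds a disc in $\rho(A)$ containing $s_n$, and the resolvent is uniformly bounded on these circles. The maximum principle bounds $R(s_n,A)$, which proves the second assertion.

Finally, $\rho(A)\cap\{\re s>\gamma\}$ is connected. By analytic continuation, $R(s,A)$ preserves every invariant subspace there and induces $R(s,A'')$.
\end{proof}

\section{Spectrum assignment by reflections}\label{assign}

The reflection of Section \ref{motiv} underlies the Gramian stabilization method \cite{Slemrod,Urquiza}. We need it with a well-posed loop, and prove this version in the Appendix.

\begin{lemma}\label{mirror}
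Let $(A,C)$ be exactly observable, let $A$ generate a group, and let $a\in\mathbb R$. If $A-a$ or $a-A$ is stable, then some injection makes $A_F$ similar to $2a-A^*$.
\end{lemma}

Letting $a\to-\infty$ shows that such a pair has injections with arbitrarily negative growth bound. The resolvent of a group is bounded on a left half-plane, so Lemma \ref{sparse} gives a third fact.
\begin{itemize}
\item[(P3)] An exactly observable group with finitely many outputs has sparse spectrum, and its resolvent is bounded on every set at positive distance from the spectrum.
\end{itemize}

\begin{proposition}\label{place}
Let $(A,C)$ be an exactly observable group with finitely many outputs. Let $Z$ be sparse and $\alpha<\beta$. Then there is an injection such that $A_F$ generates a group and
\[
\sigma(A_F)\subset\{\alpha\le\re s\le\beta\},\qquad \dist(\sigma(A_F),Z)>0 .
\]
\end{proposition}
\begin{proof}
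After a reflection with large $a$, we may assume that $\re s\ge\beta+2$ on $\sigma(A)$. Let $N$ be the sparseness constant of $Z$, and choose $0<h<1$ with $\beta-\alpha>4h(N+2)$. By (P3), $\sigma(A)$ has an $h$-cover. Its boxes lie in $\re s\ge\beta+1$.

Put $r_a(s)=2a-\bar s$ and fix a box $Q$. The sets $r_a(Q)$, $a\in2h\mathbb Z$, are horizontal translates of one another by multiples of $4h$. More than $N$ of them lie in the target strip. A point of $Z$ is within distance $h$ of at most one of them, and at most $N$ points of $Z$ are that close to any. Hence some $a(Q)\in2h\mathbb Z$ satisfies
\begin{equation}\label{target}
r_{a(Q)}(Q)\subset\{\alpha\le\re s\le\beta\},\qquad \dist(r_{a(Q)}(Q),Z)\ge h .
\end{equation}
All boxes lie in one strip, so $a(Q)$ takes only finitely many values $a_1,\dots,a_n$. Let $\Omega_j$ be the union of the boxes with $a(Q)=a_j$, and let $\sigma_j=\sigma(A)\cap\Omega_j$. For $s\in\Omega_j$,
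\begin{equation}\label{half}
\re s-a_j=\tfrac12\big(\re s-\re r_{a_j}(s)\big)\ge\tfrac12 .
\end{equation}

Starting from $A^{(0)}=A$, we construct by injections group generators $A^{(j)}$ with
\begin{equation}\label{ind}
\sigma(A^{(j)})\subset\bigcup_{i\le j}r_{a_i}(\sigma_i)\cup\bigcup_{i>j}\sigma_i .
\end{equation}
Suppose that $A^{(j-1)}$ has been constructed. The corresponding pair is exactly observable by (P1). The boundaries of the boxes of $\Omega_j$ stay at a fixed positive distance from its spectrum. By (P3), Lemma \ref{proj} applies to these boxes and gives a decomposition $V\oplus W$.

By \eqref{half} and Lemma \ref{proj}(ii), the operator $a_j-A^{(j-1)}_V$ is stable. Apply Lemma \ref{mirror} on $V$ with $a=a_j$. The new restriction to $V$ is a group with spectrum in $r_{a_j}(\sigma_j)$. By (P2), the quotient is still similar to $A^{(j-1)}_W$, which generates a group and has no spectrum in $\Omega_j$. Lemma \ref{tri} shows that $A^{(j)}$ generates a group and satisfies \eqref{ind}. For $j=n$, the conclusion follows from \eqref{target}.
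\end{proof}

\section{Completeness of the scheme}\label{complete}

For $\varepsilon>0$, consider the damped transport plant
\begin{equation}\label{test}
X_2=L^2(0,\infty;U),\qquad A_2f=f'-\varepsilon f\ \text{ on }H^1(0,\infty;U),\qquad C_2f=f(0).
\end{equation}
We use the Gearhart--Pr\"uss theorem \cite{Pruss}: in a Hilbert space, $\omega(A)<c$ if $R(\cdot,A)$ exists and is bounded on $\re s\ge c$.

\begin{theorem}\label{main}
Let the sensor have $\dim Y<\infty$, and suppose that some injection gives $(A_1,C_1)$ a growth bound less than $-\beta<0$. Fix $0<\varepsilon<\beta$. The following are equivalent.

(a) The scheme is complete for the sensor.

(b) Steps (S1) and (S2) can be carried out for the plant \eqref{test}.

(c) For some detecting injection $F_0$, there is an invariant subspace $V$ of $e^{A_0t}$ that contains all states reachable from zero through $B_0$, and on which $(A_0,C_0)$ is an exactly observable group.
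\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The plant \eqref{test} is stable, so its cascade with the sensor is detectable by Lemma \ref{tri}.

\medskip
(c)$\Rightarrow$(a). Take a plant for which the cascade is detectable, and apply the injection in (c). The sensor then restricts to a well-posed system on $V$. Its cascade with the plant is the restriction of the full cascade to $V\times X_2$, and is detectable by Lemma \ref{her}. The quotient $X_1/V$ is stable, so a detecting injection on $V$ is detecting on $X_1$. A solution $S:X_2\to V$ of the restricted equation \eqref{sylres} also solves the full one. We may therefore assume that $(A_1,C_1)$ itself is an exactly observable group.

Choose $\delta>0$ so that some injection gives the cascade a growth bound less than $-4\delta$. By Lemma \ref{sparse}, the set $Z=\sigma(\A)\cap\{\re s\ge-4\delta\}$ is sparse. Since $A_2$ generates the quotient of the cascade by $X_1\times\{0\}$, the same lemma shows that
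\begin{equation}\label{plantres}
R(\cdot,A_2)\text{ exists and is bounded on }\{\re s\ge-3\delta,\ \dist(s,Z)\ge\eta\}
\end{equation}
for every $\eta>0$.

Proposition \ref{place} gives an injection $F_0$ such that $A_0$ generates a group whose spectrum lies in $-2\delta\le\re s\le-\delta$, at distance at least $d>0$ from $Z$. By (P3) and the Gearhart--Pr\"uss theorem, $F_0$ is detecting.

Take an $h$-cover of $\sigma(A_0)$ with $h<\min\{1,\delta,d/2\}$. By (P3), $R(\cdot,A_0)$ is bounded outside the interiors of the boxes. By \eqref{plantres}, $R(\cdot,A_2)$ is bounded on the boxes. Lemma \ref{compl} gives a complement of $X_1\times\{0\}$ that is invariant under $e^{\A_0t}$. Every closed complement has the form $\{(Sx,-x)^\top:x\in X_2\}$ with $S$ bounded, and its invariance is \eqref{sylres}. This is (S2), and Proposition \ref{last} supplies the remaining steps.

\medskip
(b)$\Rightarrow$(c). Let $F_0$ and $S$ be as in (b), and put $h=(\beta-\varepsilon)/4$. By (P1), some injection for $(A_0,C_0)$ produces a generator $A_*$ with $\omega(A_*)<-\beta$. Lemma \ref{sparse} therefore applies to $A_0$ with $\gamma=-\beta$.

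Cover $\sigma(A_0)\cap\{\re s\ge-\beta\}$ as in Section \ref{split}, with diameters less than $h$. Keep the boxes that meet $\sigma(A_0)\cap\{\re s\ge-\varepsilon-2h\}$. They lie in $\re s\ge-\beta+h$, so their boundaries stay at a fixed positive distance from all of $\sigma(A_0)$. Let $P,V,W$ be given by Lemma \ref{proj}, and write $A_W$ for the restriction of $A_0$ to $W$.

The restriction to $V$ is a group. For $x\in V$, Lemma \ref{proj}(ii) and \eqref{duh} give
\[
K^{-1}e^{-(\beta-h)t}\|x\|\le\|e^{A_0t}x\|\le Ke^{-\beta t}\|x\|+\|\Phi_t^c\|\,\|\Psi_tx\|,
\]
where $\Psi_t$ is the output map of $(A_0,C_0)$ and $\Phi^c_t$ belongs to the injection producing $A_*$. Taking $t$ large proves exact observability on $V$.

It remains to show that $B_W=(I-P)B_0$ vanishes. Here $P$ extends to $[D(A_0^*)]'$ because it commutes with the semigroup, and $B_W$ is admissible for $A_W$. A point with $\re s\ge-\varepsilon-h$ either lies in one of the retained boxes or is uniformly far from $\sigma(A_0)$. By Lemmas \ref{proj}(i) and \ref{sparse}, $R(\cdot,A_W)$ is bounded on this half-plane. Hence $\omega(A_W)<-\varepsilon-h$. For $u\in U$, the function
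\[
g(s)=R(s,A_W)B_Wu
\]
is thus bounded and holomorphic on $\re s>-\varepsilon-h$.

For $\re s<-\varepsilon$, the function $e_s(\xi)=e^{(s+\varepsilon)\xi}u$ satisfies $A_2e_s=se_s$ and $C_2e_s=u$. Equation \eqref{syl} gives $(s-\tilde A_0)Se_s=-B_0u$. Consequently,
\[
g(s)=-(I-P)Se_s\qquad\text{for }-\varepsilon-h<\re s<-\varepsilon .
\]
The right side is holomorphic on $\re s<-\varepsilon$, with norm at most $K|\re s+\varepsilon|^{-1/2}$. So $g$ extends to a bounded entire function that tends to zero as $\re s\to-\infty$. By Liouville's theorem $g=0$. Hence $B_W=0$, and all reachable states lie in $V$.
\end{proof}

\begin{corollary}\label{allB}
Let $(A_1,C_1)$ be detectable and $\dim Y<\infty$. The scheme is complete for every choice of $U,B_1,G_1$ if and only if $(A_1,C_1)$ is exactly observable and some injection turns $A_1$ into a group generator. In that case the scheme loses no decay rate: if some injection gives the cascade a growth bound less than $-\omega\le0$, then so does one produced by (S1)--(S4).
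\end{corollary}
\begin{proof}
For sufficiency, Lemma \ref{mirror} makes the group stable, so (c) holds with $V=X_1$. For necessity, take $U=X_1$, $B_1=I$ and $G_1=C_1R_1$. Then \eqref{loop} and \eqref{loopB} give $B_0=I$, which forces $V=X_1$ in (c). For the last assertion, apply the result to $A_1+\omega$ and $A_2+\omega$. A common shift does not change \eqref{syl}.
\end{proof}

\begin{corollary}\label{analytic}
Let $U=Y=\mathbb C$, let $e^{A_1t}$ be analytic, let $(A_1,C_1)$ be detectable, and let $G_1\not\equiv0$. If the scheme is complete, then for some integer $r\ge0$ the function $|s^rG_1(s)|$ is bounded above and away from zero on a right half-plane.
\end{corollary}
\begin{proof}
By analyticity and \eqref{adm}, on a right half-plane,
\begin{equation}\label{root}
\|C_1R(s,A_1)\|\le\|C_1R(|s|,A_1)\|\,\|(|s|-A_1)R(s,A_1)\|\le K|s|^{-1/2}.
\end{equation}
The same holds for $R(s,A_1)F_0$. By \eqref{loop}, $\|R(s,A_0)\|\le K/|s|$ on a right half-plane, so $e^{A_0t}$ is analytic.

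On the subspace $V$ of (c), the semigroup is both analytic and a group, so its generator is bounded. The output map on $V$ is then bounded into $H^1(0,t)$, hence compact into $L^2(0,t)$. It is also bounded below, so $\dim V<\infty$. Thus $G_0=MG_1$ is a nonzero proper rational function. Since $M^{\pm1}$ are bounded on a right half-plane, the claim follows.
\end{proof}

\section{Conservative sensors with infinitely many outputs}\label{multi}

A multi-dimensional wave equation whose velocity is measured on a region satisfying the geometric control condition \cite{BLR} is exactly observable, but it has $\dim Y=\infty$. For such sensors the spectral theorem replaces (P3).

\begin{theorem}\label{cons}
Let $A_1$ be skew-adjoint, let $(A_1,C_1)$ be exactly observable, and let $\dim U<\infty$. Then the scheme is complete, whatever the dimension of $Y$.
\end{theorem}
\begin{proof}
Let the cascade be detectable. By Lemma \ref{her}, some injection gives $(A_2,C_2)$ a growth bound less than $-4\delta<0$. Since $\dim U<\infty$, Lemma \ref{sparse} shows that $Z=\sigma(A_2)\cap\{\re s\ge-4\delta\}$ is sparse, with some constant $N$, and that \eqref{plantres} holds.

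Put $n=2N+2$, $h=\min\{1,\delta/n\}$ and $c_j=-\delta-jh$ for $1\le j\le n$. For $k\in\mathbb Z$, let
\[
Q_{k,j}=\{|\re s-c_j|\le h/4,\ |\im s-k|\le3/4\}.
\]
For fixed $k$, at most $N$ of these boxes are at distance less than $h/4$ from $Z$. Choose one of the others, $Q_k=Q_{k,j(k)}$, with $j(k)\equiv k\pmod 2$. The parity condition makes the $Q_k$ disjoint.

Let $L_j$ be the restriction of $A_1$ to the spectral subspace of $-iA_1$ for the set $\bigcup_{j(k)=j}[k-\frac12,k+\frac12)$. We claim that, for $0\le j\le n$, some injection makes the sensor generator similar to
\[
\bigoplus_{i\le j}(L_i+c_i)\oplus\bigoplus_{i>j}L_i .
\]
Given the claim for $j-1$, apply Lemma \ref{mirror} on the summand $L_j$ with $a=c_j/2$. The restriction becomes similar to $L_j+c_j$. The quotient is unchanged, and is similar to a normal operator whose spectrum has distance at least $h$ from the line $\re s=c_j$. Lemma \ref{compl}, applied with the boxes $Q_k$ for which $j(k)=j$, restores the direct sum. This proves the claim.

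For $j=n$ we obtain a stable $A_0$ whose resolvent is bounded outside the interiors of the $Q_k$. By \eqref{plantres} and Lemma \ref{compl}, $X_1\times\{0\}$ has an invariant complement in the new cascade. This is (S2), and Proposition \ref{last} completes the proof.
\end{proof}

\begin{remark}\label{bounded}
If $C$ is bounded, the reflection in Lemma \ref{mirror} is achieved by a bounded gain; see the end of the Appendix. Suppose that, in Corollary \ref{allB} or Theorem \ref{cons}, the sensor is an exactly observable group with bounded $C_1$ and $G_1=C_1R_1B_1$. Then $F_0$ can be taken as a finite sum of bounded gains, and $C_S=C_1S$ is bounded. Riccati theory \cite{CZ} gives a bounded $F_2$. In this case the gains satisfy the hypotheses of \cite[Theorem 6.1]{FWG} as stated there.
\end{remark}

\section{Plants with output delay}\label{delay}

Let $U=Y=\mathbb C^p$, and let the sensor be the delay line
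\[
w_t+w_\xi=0\quad(0<\xi<\tau),\qquad w(0,t)=C_2x_2(t),\qquad y(t)=w(\tau,t).
\]
It is exactly observable. The injection $F_0=\kappa B_1$ adds $\kappa w(\tau,t)$ to the right side of the boundary condition, and it produces a group when $\kappa\ne0$. By Corollary \ref{allB}, the scheme is complete.

Because the delay line is already stable, \cite{FWG,Feng} take $F_0=0$. This choice forces $(Sx)(\xi)=-e^{-\lambda\xi}C_2x$ whenever $A_2x=\lambda x$. For the heat plant of the next section, no bounded $S$ has this property.

Suppose instead that $0<|\kappa|<1$ and $\kappa\in\rho(e^{A_2\tau})$. Such a $\kappa$ exists whenever $e^{A_2\tau}$ is compact. Then $F_0=\kappa B_1$ is regular and detecting. For $w=Sx$, equation \eqref{syl} reads $-w'=SA_2x$ and $\kappa w(\tau)-w(0)=C_2x$. It is solved by
\[
(Sx)(\xi)=C_2e^{A_2(\tau-\xi)}(\kappa-e^{A_2\tau})^{-1}x,
\]
which is bounded because $C_2$ is admissible. Slowing the sensor down has removed the backward flow from the formula.

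\section{Unstable heat equation with heat sensor dynamics}\label{heat}

Consider first the sensor $w_t=w_{\xi\xi}$ on $(0,1)$ with $w(0,t)=0$, input $w_\xi(1,t)$ and output $w(\xi_0,t)$, where $0<\xi_0\le1$. Its transfer function is asymptotic to $s^{-1/2}e^{-(1-\xi_0)\sqrt s}$ as $s\to+\infty$. By Corollary \ref{analytic}, the scheme is not complete for it.

Failure also occurs for ordinary plants on bounded domains. Observe the heat plant of \cite[Section 9]{FWG} through a copy of itself:
\begin{equation}\label{hh}
\left\{\begin{array}{lll}
v_t=v_{\xi\xi}+\mu v,& v(0,t)=0,& v_\xi(1,t)=w(1,t),\\
w_t=w_{\xi\xi}+\mu w,& w(0,t)=0,& w_\xi(1,t)=0,\\
y(t)=C_1v(\cdot,t),
\end{array}\right.
\end{equation}
with $\mu\in\mathbb R$ and $C_1\in\mathcal L(L^2(0,1),\mathbb C^p)$. Here $A_1=A_2=A$ has the orthonormal eigenbasis $\phi_n(\xi)=\sqrt2\sin((n-\frac12)\pi\xi)$, with eigenvalues $\nu_n=\mu-(n-\frac12)^2\pi^2$. Also $C_2f=f(1)$, $B_1=C_2^*$ and $|C_2\phi_n|^2=2$.

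\begin{proposition}
For \eqref{hh}, there is no injection $F_0$ for which \eqref{syl} has a bounded solution. Yet if $C_1\phi_n\neq0$ for all $n$, as for $C_1f=\int_0^1f$, then bounded gains give the cascade any prescribed decay rate.
\end{proposition}
\begin{proof}
Write $R=R(s,A)$. Since $C_1$ is bounded, $H=C_1RF_0+D$ for a constant matrix $D$. By \eqref{adm} and the boundedness of $M$, the matrix $I-D$ is invertible. Replacing $(F_0,D)$ by $(F_0(I-D)^{-1},0)$ changes neither $A_0$ nor $B_0$, so we may assume $D=0$. Multiplying \eqref{sylres} on the left by $I-RF_0C_1$ gives
\[
RS-SR+RF_0C_1SR=RB_1C_2R .
\]
The diagonal entries of $RS-SR$ in the basis $(\phi_n)$ vanish. Hence
\[
\langle C_1S\phi_n,F_0^*\phi_n\rangle=2\qquad\text{for all }n .
\]
By \eqref{adm}, the operator $F_0^*R(m^2,A)$, of rank at most $p$, has Hilbert--Schmidt norm $O(1/m)$. Thus $\sum_{n\le2m}\|F_0^*\phi_n\|^2\le K^2m^2$ for large $m$. Summing over $m<n\le2m$ gives
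\[
2m\le Km\Big(\sum_{n>m}\|C_1S\phi_n\|^2\Big)^{1/2}.
\]
This is impossible for large $m$, because $C_1S$ is Hilbert--Schmidt.

For the second assertion we use a modal argument, as is done for related cascades in \cite{LPT}. By \eqref{casres} and the estimate \eqref{root} for $B_1$ and $C_2$, the cascade is analytic and has compact resolvent. Its eigenvalues are the $\nu_n$. An eigenvector $(x_1,c\phi_n)^\top$ satisfies $(\nu_n-\tilde A)x_1=cB_1C_2\phi_n$, and pairing with $\phi_n$ gives $c=0$. Every eigenvector is therefore a multiple of some $(\phi_n,0)^\top$ and has nonzero output. The finite-dimensional spectral subspace for $\{\nu_n\ge-\omega\}$ is thus observable. Pole assignment on it gives a growth bound less than $-\omega$.
\end{proof}

\section{Conclusions}\label{concl}

For detectable sensors with finitely many outputs, Theorem \ref{main} determines exactly when the Sylvester scheme succeeds for every detectable cascade. The first gain is needed even for a stable sensor, since it is what moves the sensor spectrum into the gaps of the plant spectrum. Two questions remain open here. We do not know whether Theorem \ref{cons} holds when $U$ and $Y$ are both infinite-dimensional. We also have no criterion for choosing all the gains regular when $C_1$ is unbounded.

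\appendix
\section{Appendix: proof of Lemma \ref{mirror}}

We compute with inverse generators, as in the method of reciprocal systems \cite{Curtain}. Shifting $A$, we may take $a=0$. Since $A$ generates a group, $(-A,C)$ is also an exactly observable pair. With the sign for which $\pm A$ is stable, $\int_0^\infty\|Ce^{\pm At}x\|^2dt$ is the square of an equivalent Hilbert norm. We use this norm, which changes $A^*$ only by a similarity.

Denote the operators $A$ and $-A^*$ by $A_-$ and $A_+$, in the order for which $A_-$ is stable. Put $T=A_+^{-1}$ and $D=CA^{-1}$, so that $A_-^{-1}=-T^*$. Differentiating the norm along trajectories gives
\[
T+T^*=D^*D .
\]
Let $C_\pm=DA_\pm$. Then $\|C_\pm x\|^2=\pm2\re\langle A_\pm x,x\rangle$ on $D(A_\pm)$. Integrating this identity shows that $C_\pm$ is admissible for $A_\pm$ in both time directions. One of the pairs $(A_\pm,C_\pm)$ is $(A,C)$. By (P1), it suffices to find an injection taking $(A_-,C_-)$ to $(A_+,C_+)$.

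The operator $F=C_+^*$ is an admissible control operator for $A_-=-A_+^*$. With $E_+=(I-sT)^{-1}$ and $E_-=(I+sT^*)^{-1}$, we have
\[
sR(s,A_\pm)=I-E_\pm,\qquad C_\pm R(s,A_\pm)=-DE_\pm,\qquad R(s,A_-)F=E_-D^*,
\]
and
\begin{equation}\label{EE}
E_+-E_-=sE_-D^*DE_+=sE_+D^*DE_- .
\end{equation}
The function $H(s)=sDR(s,A_-)F=sDE_-D^*$ satisfies the transfer function identity for $(A_-,F,C_-)$. Put $\Theta=I-H$. Using $T+T^*=D^*D$ and \eqref{EE}, we obtain
\[
I-\Theta(s)^*\Theta(s)=2\re s\,(E_-D^*)^*(E_-D^*),\qquad
\Theta(s)^{-1}=I+sDE_+D^*=\Theta(-\bar s)^* .
\]

The first identity gives $\|\Theta(s)\|\le1$ for $\re s>0$, so $(A_-,F,C_-,H)$ is well-posed. On a left half-plane, \eqref{adm} gives $\|E_-D^*\|=\|C_+R(-\bar s,A_+)\|\le K|\re s|^{-1/2}$. The first identity therefore bounds $\Theta$ there as well. By the second, $M=\Theta^{-1}$ is bounded on a right half-plane. Thus $F$ is an injection.

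Finally, \eqref{EE} gives $MC_-R(s,A_-)=-DE_+=C_+R(s,A_+)$ and
\[
R(s,A_-)+R(s,A_-)FMC_-R(s,A_-)=R(s,A_-)-E_-D^*DE_+=R(s,A_+).
\]
By \eqref{loop}, the closed-loop pair is $(A_+,C_+)$. \qed

\medskip
If $C$ is bounded, polarizing the energy identity gives $-A^*=A\pm C^*C$ on $D(A)$, with the sign for which $\pm A$ is stable. Both sides generate groups, so they coincide. The bounded gain $\pm C^*$ then performs the reflection.

\end{document}
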